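# Linear Delivery Can Miss the Memory-Rate Tradeoff of Decentralized Caching with Nonuniform Files and Multi-File Requests

Claude

*Autonomous unpublished manuscript*

**Abstract**—For files of equal size and popularity, XOR delivery attains the exact memory-rate tradeoff of decentralized caching with uncoded placement. A natural goal is a linear scheme and a matching converse for nonuniform files. We show that no such pair exists in general once a user may request more than one file. We construct a shared-link system with identically distributed random caches and independent requests. Its average rate, minimized over decentralized uncoded placements, is strictly smaller with nonlinear delivery than with linear delivery over any finite field. More generally, for any finite set of primes, there is a system in which combinations of linear codes are suboptimal unless they use all these characteristics. The separation also holds with one request per user, at a fixed placement in which the segments of a file have different caching fractions. The systems are large, and we prove only that the gap is positive. The case of one request per user together with one caching fraction per file remains open.

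## I. Introduction

Coded caching uses the contents of user caches to make one transmission useful to many users [1]. In its decentralized form [2], each user stores random bits of each file without coordination. For uniform files and uncoded placement, the optimal rate is known. It is attained by XORs and certified by the acyclic index coding bound [3], [4].

Deng and Dong [5] asked for the corresponding characterization under nonuniform file popularity and size. They optimized the caching fraction of each file for a zero-padded XOR scheme, the D-MCCS, and derived a lower bound. The two coincide for at most two active users and are close in their experiments. One may therefore hope that a better linear scheme and a better converse will close the gap.

Symmetry supports this hope. Nonlinear codes help in index coding, but the known examples use specially designed side information. Under decentralized placement, the size of a subfile depends only on its file and on the *number* of users caching it. We show that this symmetry does not make linear codes optimal.

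### A. Contributions

We use the placement of [5] and allow a user to request several files.

- **Delivery rate (Theorem 1).** For some placement, and some demand in which no file is requested twice, a nonlinear code beats all linear codes of all block lengths over all finite fields. The same holds with one request per user if caching fractions may vary within a file (Corollary 1).
- **Memory-rate tradeoff (Theorem 2).** Suppose each user requests each file independently, with a probability that depends only on the file. For suitable sizes, popularities and cache size, the separation survives averaging over demands and optimizing the placement.
- **Every characteristic is needed.** Both results hold against all combinations of linear codes that omit at least one prime from a prescribed finite set.

The main step is an embedding. Through file sizes and caching fractions alone, we make an asymmetric index coding instance appear inside a symmetric caching problem.

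### B. Organization and Notations

Section II reviews related works, and Section III gives the model. Section IV builds the index coding instance. Section V embeds it in a library and describes the delivery. Section VI gives the lower bound and the main theorems, and Section VII concludes.

*Notations:* We write $[L]=\{1,\dots,L\}$, and $\mathbf 1_P$ for the indicator of $P$. Let $\rho$ be a nondecreasing submodular set function with $\rho(\emptyset)=0$. Its Lovász extension is $\hat\rho(f)=\int_0^\infty\rho(\{f>t\})\,dt$ for $f\ge0$. It is nondecreasing, positively homogeneous and subadditive [6].

## II. Related Works

### A. Caching with Uncoded Placement

Exact results are known for uniform files [3], [4], for uniform files with offline users [7], for two files with arbitrary popularity [8], and for two active users [5]. All are attained by linear delivery. For general nonuniform libraries, the literature gives order-optimal schemes [9], [10] and numerically optimized ones [5], [11]. Multi-file requests for uniform files are studied in [12]. Serving a bit in a smaller multicast group than its cache set allows, which we call a move, is the bit borrowing of [13].

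### B. Limits of Linear Codes

Linear codes are insufficient for network coding [14] and for index coding [15], [16]. We take from these works the idea of combining two characteristics. Characteristic-dependent rank inequalities appear in [16]–[18]. Our Lemma 1 is a variant of them, balanced as in [19], and is included for completeness. The three copies used in Lemma 2 form a tensor product with the matroid $U_{2,3}$, which was related to rank inequalities in [20].

These results immediately give separations for asymmetric placements. We know of no earlier separation for identically distributed decentralized caches with large files.

## III. System Model

### A. Placement and Requests

A server holds $N$ files of sizes $F_1,\dots,F_N$ and reaches $K$ users over an error-free broadcast link. Each user independently caches a random fraction $q_n$ of file $n$, subject to $\sum_nq_nF_n\le M$. As in [5], files are large, so the subfile cached by exactly the users in $S$ has size

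$$|W_{n,S}|=F_nq_n^{|S|}(1-q_n)^{K-|S|}.\tag{1}$$

A *segmented* placement cuts each file into finitely many segments, each with its own fraction.

A demand $\mathbf d$ assigns a set of files, possibly empty, to each user. For average rates, each user requests file $n$ with probability $\pi_n$, independently over users and files.

### B. Delivery Codes

At scale $B\to\infty$, subfiles are independent and uniform, with entropies $B|W_{n,S}|+o(B)$. Every user must recover its requested files without error from its cache and the broadcast $Y$. The rate is the length of $Y$ divided by $B$. We suppress terms that vanish with $B$.

**Definition 1.** A code is *mixed* if each subfile is a tuple of vectors over finitely many finite fields and, for each field, the server sends a linear function of the components over that field. It is *linear* if it uses one field. For a finite nonempty set $\mathcal P$ of primes, a mixed code is *$\mathcal P$-deficient* if some $p\in\mathcal P$ is not the characteristic of any of its fields.

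Let $R^*\le R_{\rm mix}\le R_{\mathcal P}$ be the infimal rates of all codes, mixed codes and $\mathcal P$-deficient codes, for a given placement and demand. Every linear code is $\{2,3\}$-deficient.

Each of these rates changes by at most the total change in the subfile sizes of the requested files. Indeed, surplus symbols can be fixed to zero and additional symbols sent uncoded.

Averaging over $\mathbf d$ and taking the infimum over placements gives the tradeoffs $\bar R^*(M)\le\bar R_{\rm mix}(M)\le\bar R_{\mathcal P}(M)$. The code, including its fields, may depend on $\mathbf d$.

### C. The Rank Function of a Code

Suppose no file is requested twice. A user *wants* the subfiles of its requested files that it does not cache. For a set $P$ of wanted subfiles, let

$$\rho(P)=H(Y\mid\text{all subfiles outside }P)/B.$$

By independence of the subfiles, $\rho$ is nondecreasing and submodular. It is at most the rate, and $\rho(\{\omega\})\le|\omega|$. For a mixed code, $\rho(P)$ is a fixed positive combination, over its fields, of the ranks of the encoding columns belonging to $P$.

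If a user wants all of $P$, and neither wants nor caches any member of $P'$, then decodability gives

$$\rho(P\cup P')-\rho(P')=\sum_{\omega\in P}|\omega|.\tag{2}$$

## IV. A Characteristic-Dependent Core Instance

### A. Share Rules

Fix a set $\mathcal U$ of *core users*. A *cell* is a pair $(k,T)$ with $k\in T\subseteq\mathcal U$. An *instance* $a=(a_{k,T})$ has in each cell a message of size $a_{k,T}$, wanted by $k$ and known to $T\setminus\{k\}$.

A *share rule* $w$ assigns to each nonempty $T$ a probability vector $(w_k(T))_{k\in T}$. Put

$$\langle a,w\rangle=\sum_{(k,T)}a_{k,T}\,w_k(T).$$

The rule is *monotone* if $w_k(T)\le w_k(T')$ whenever $k\in T'\subseteq T$. An *order rule* gives share one to the first user of $T$ in a fixed order.

Now consider a caching system that contains the core users. Let $\Omega$ be the set of subfiles they want, and let $T(\omega)$ be the set of core users that want or cache $\omega$. Write $w_k(\omega)=w_k(T(\omega))$, with value zero if $k\notin T(\omega)$. Define

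$$N_k=\{\omega\in\Omega:k\notin T(\omega)\},\qquad \sigma_k(P)=\rho(P\cup N_k)-\rho(N_k).$$

Each $\sigma_k$ is nondecreasing and submodular. By (2),

$$\hat\sigma_k(f)\ge\sum_{\omega\text{ wanted by }k}|\omega|f(\omega).\tag{3}$$

We call $w$ *valid* for a code if

$$\sum_k\hat\sigma_k(w_k\mathbf 1_{\Omega'})\le\rho(\Omega')\quad\text{for every }\Omega'\subseteq\Omega.\tag{4}$$

Order rules are always valid. To see this, number the users in order and let $\Omega'_k$ consist of the $\omega\in\Omega'$ whose first user is $k$. Since $\Omega'_{>k}\subseteq N_k$, submodularity gives

$$\sigma_k(\Omega'_k)\le\rho(\Omega'_{\ge k})-\rho(\Omega'_{>k}),\tag{5}$$

and the sum telescopes. This is the acyclic bound.

### B. From Rank Inequalities to Share Rules

**Lemma 1.** For each prime $p$ there are a finite set $V$ and integers $c_A$, $\emptyset\ne A\subseteq V$, with $\sum_{A\ni v}c_A=0$ for all $v$, such that

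$$\sum_Ac_A\dim\Big(\sum_{v\in A}X_v\Big)\ge0$$

holds for all subspaces $X_v$ in characteristic other than $p$. It fails for some pairwise distinct lines over $\mathbb F_p$.

*Proof:* See Appendix A.

A decentralized placement puts bits in every cell, so our converse must use shares that sum to exactly one on every $T$. This requires a stronger balance condition. For a finite set $J$, put $P_j=\{S\subseteq J:j\notin S\}$. Given subspaces $(V_S)_{S\subseteq J}$, put $r(Q)=\dim\sum_{S\in Q}V_S$.

**Lemma 2.** For each prime $p$ there are a finite set $J$, integers $e_j\ge0$, and families $Q_1,\dots,Q_s\subseteq2^J$, closed under taking subsets, such that

$$\sum_t\mathbf 1_{Q_t}=\sum_je_j\mathbf 1_{P_j}.\tag{6}$$

Moreover, the inequality

$$\sum_tr(Q_t)\le\sum_je_j\,r(P_j)\tag{7}$$

holds for all subspaces in characteristic other than $p$, and fails for some subspaces over $\mathbb F_p$.

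*Proof:* See Appendix B.

**Proposition 1.** For every finite nonempty set $\mathcal P$ of primes, there are a set $\mathcal U$ with a distinguished user $0$, an instance $a$ with a mixed code of length $\beta$, and monotone share rules $w^p$, $p\in\mathcal P$, such that:

1. $a_{k,T}>0$ only if $0\in T$ and $k\ne0$;
2. $w^p_0(T)=0$ unless $T=\{0\}$;
3. in any caching system with no file requested twice, $w^p$ is valid for every mixed code that does not use characteristic $p$;
4. $\gamma:=\min_p\langle a,w^p\rangle-\beta>0$.

*Proof:* See Appendix C.

## V. Library Design and Delivery Scheme

Fix the objects of Proposition 1, and put $U=|\mathcal U|$. The construction has a small parameter $\zeta>0$. Constants in $O(\cdot)$ depend only on the fixed objects. We abbreviate $T\setminus\{j\}$ to $T-j$.

### A. Moves

A *move* $(l,T,j)$ serves some bits of cell $(l,T)$ as if they were in cell $(l,T-j)$. We choose moves whose net effect is $a$, up to a term that depends only on $T$.

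Process the sets $T\ni0$ with $|T|\ge3$ by decreasing size. Let $y_{k,T}$ be the amount already moved into $(k,T)$. For each $l\in T-0$, pick any $j\in T\setminus\{0,l\}$ and give the move $(l,T,j)$ the amount

$$(y_{l,T}-a_{l,T})-\min_{k\in T-0}(y_{k,T}-a_{k,T})\ \ge0.$$

The resulting net inflows $g_{k,T}$ satisfy

$$g_{k,T}-a_{k,T}\text{ is the same for all }k\in T\setminus\{0\}.\tag{8}$$

This holds trivially for the unprocessed sets. Let $\Phi$ be the sum of all amounts, and put $u=\Phi+1$.

### B. Files of the Core Users

Each core user requests its own $L$ files, one in each *layer* $i\in[L]$. All files of layer $i$ have caching fraction $q_i$, where

$$q_1=\tfrac12,\qquad q_{i+1}=q_i+\zeta\lambda_i,\qquad \lambda_i=2^{-i}\quad(i<L).$$

Define $\lambda_L$ by $q_{L+1}=1$. Note that

$$\lambda_i>\sum_{i<h<L}\lambda_h\qquad(i<L).\tag{9}$$

Each layer has an order on $\mathcal U$ and offsets $A_k^i$. Unless stated otherwise, $A_k^i$ is $-\sqrt\zeta$ times the position of $k$ in that order. Put

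$$\psi_s(q)=2^Uq^{s-1}(1-q)^{U-s+1},\qquad\text{so that}\quad \psi_s(\tfrac12)=1,\quad\psi_s'(\tfrac12)=4s-2U-4.$$

For each move $(l,T,j)$ in turn, create the following consecutive layers.

1. A *charging layer* $i$, with $l$ last and $A_l^i=-u/\lambda_i$.
2. A *move layer* $i$, whose order lists $\mathcal U\setminus T$, then $0$, then $l$, then the rest. Here
$$A_l^i=A_0^i-\zeta\big(u\,\psi'_{|T|}(\tfrac12)+g^i_{l,T}\big),$$
where $g^i$ is the net inflow of the moves whose move layers are at most $i$.
3. A *discharging layer* $i$, with $l$ first and $A_l^i=u/\lambda_i$.
4. For each $j'\in T\setminus\{l,j\}$, a *steering layer* whose order begins with $j',l$.

Two layers complete the list. In the *test layer* $L-1$, the offset of user $0$ is $-\sqrt\zeta$ and all other offsets are zero. In layer $L$, user $0$ is first.

The file of user $k$ in layer $i$ has size $2^U(F+A_k^i-A_k^{i-1})$. Here $A_k^0=0$, and $F$ is a constant that makes every bracket at least one for small $\zeta$.

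By (1), the total size of cell $(k,T)$ in layers $1,\dots,i$ is

$$m^i_{k,T}=\sum_{h\le i}(F+A_k^h-A_k^{h-1})\,\psi_{|T|}(q_h).$$

We perform each move, with its amount multiplied by $\zeta$, on bits of its move layer. The resulting cumulative *loads* are $\ell^i=m^i+\zeta g^i$.

**Lemma 3.** For small $\zeta$, the following hold.

1. In each layer $i\ne L-1$, the first user of each set has the largest load, by a margin at least $\sqrt\zeta/2$. The only exception is the set $T$ in the layer of the move $(l,T,j)$. There, the loads of $0$ and $l$ are both within $O(\zeta^{3/2})$ of the largest.
2. For each $T$, the numbers $\ell^{L-1}_{k,T}-\zeta a_{k,T}$ with $k\ne0$ are within $O(\zeta^{3/2})$ of their maximum over all $k\in T$.

*Proof:* See Appendix D.

### C. Content Delivery

We first give a code for the core users alone. Withhold an amount $\zeta a_{k,T}$ from each cell of the test layer, and an amount $\zeta\beta$ from cell $(0,\mathcal U)$ of layer $L$. Encode the former with the code of Proposition 1, and add the latter to its codeword. This is decodable: user $0$ knows all messages of $a$, and the other users know the bits withheld for user $0$.

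Arrange the remaining contents of each cell by increasing layer. For each $T$, send the zero-padded sum of the cells $(k,T)$, $k\in T$.

Let $b_i$ be the total length of the positions that involve layers $1,\dots,i$. With $\tilde\ell^i$ denoting the loads after withholding,

$$b_i=\sum_T\max_{k\in T}\tilde\ell^i_{k,T}+\zeta\beta\,\mathbf 1_{\{i\ge L-1\}}.\tag{10}$$

Finally, put $D=b_L$ and add $m\ge2$ *observers*. Each requests its own file, of size $m^2D$ and caching fraction $1-m^{-2}$. Observers use the same placement as everyone else. Their requests make the rate depend on all the $b_i$.

**Proposition 2.** For fixed small $\zeta$, as $m\to\infty$,

$$R_{\rm mix}\le D+\zeta\sum_i\lambda_ib_i+o(1).$$

*Proof:* See Appendix E.

## VI. Memory-Rate Tradeoff for Linear Delivery

### A. Lower Bound

**Proposition 3.** For the system of Section V,

$$R_{\mathcal P}\ge D+\zeta\sum_i\lambda_ib_i+\gamma\lambda_{L-1}\zeta^2-O(\zeta^{5/2})-O(m^{-1/2}).$$

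*Proof:* See Appendix F.

Choosing $\zeta$ small and then $m$ large, Propositions 2 and 3 give our first theorem.

**Theorem 1.** For every finite nonempty set $\mathcal P$ of primes, there are $K$, $N$, file sizes, fractions $q_n\in(0,1)$, and a multi-file demand with no file requested twice, such that

$$R^*\le R_{\rm mix}<R_{\mathcal P}.$$

Concatenating the files requested by each user gives the following.

**Corollary 1.** The conclusion of Theorem 1 also holds for a fixed segmented placement, with $K$ users each requesting a single, distinct file.

### B. Separation of the Tradeoffs

The placement in Theorem 1 might be one that no designer would choose. The next theorem removes this objection.

**Theorem 2.** For every finite nonempty set $\mathcal P$ of primes, there are $K$, $N$, file sizes, request probabilities $\pi_n$ and a cache size $M$ such that, under independent multi-file requests,

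$$\bar R^*(M)\le\bar R_{\rm mix}(M)<\bar R_{\mathcal P}(M).$$

This holds whether the infimum is over placements with one fraction per file or over all segmented placements.

*Proof:* See Appendix G.

**Remark 1.** For $\mathcal P=\{2,3\}$, linear delivery stays bounded away from the tradeoff, even if its field depends on the demand. Hence no converse valid for all codes can match a linear scheme in this system. For $\mathcal P=\{p\}$, mixed codes cannot approach the tradeoff without characteristic $p$.

**Remark 2.** In the proof, $\pi_n=\varepsilon+O(\varepsilon^2)$ for an arbitrarily small $\varepsilon$. A user is active with probability of order $\varepsilon$, and an active user requests several files with probability only $O(\varepsilon)$. These rare events are nevertheless essential to our argument.

## VII. Conclusion and Discussion

We showed that, with multi-file requests, linear delivery does not in general attain the memory-rate tradeoff of decentralized uncoded caching. Nonuniform sizes and caching fractions suffice to encode characteristic-dependent rank inequalities, although all caches are identically distributed.

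We have not determined the tradeoff, and the result does not conflict with the small numerical gaps in [5]. Two questions remain. How large can the advantage of nonlinear delivery be? Does it occur in the exact model of [5], with both one request per user and one fraction per file?

## Appendix A: Proof of Lemma 1

Put $n=p+1$, and consider subspaces $A_1,\dots,A_n,B_1,\dots,B_n,C$. Write $h$ for the dimension of a sum, and $h(X|X')=h(X,X')-h(X')$. Let $A_{-i}=\sum_{j\ne i}A_j$ and $\delta=\sum_ih(A_i)-h(A_1,\dots,A_n)$. We claim that, in characteristic other than $p$,

$$h(C)\le\frac{h(B_1,\dots,B_n)}n+\sum_i\big[h(C|A_i,B_i)+h(B_i|A_{-i})+\dim(C\cap A_{-i})+\delta\big].\tag{11}$$

Choose $A_i'\subseteq A_i$ with $\sum A_i=\bigoplus A_i'$, and let $\Pi_i$ be the projections. The codimensions $\delta_i$ of $A_i'$ in $A_i$ sum to $\delta$.

The space $B_i'=B_i\cap A'_{-i}$ has codimension at most $h(B_i|A_{-i})+\delta-\delta_i$ in $B_i$. So $C\cap(A_i'+B_i')$ has codimension at most $h(C|A_i,B_i)+h(B_i|A_{-i})+\delta$ in $C$. Intersect these $n$ spaces, and shrink the result until it meets each $A_{-i}$ trivially. This gives $C'\subseteq C$ whose codimension is at most the sum in (11).

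For $c\in C'$ we have $c-\Pi_ic\in B_i$. Consider the map $(c_i)\mapsto\sum_i(c_i-\Pi_ic_i)$ from $(C')^n$ to $\sum B_i$. On its kernel, $\Pi_j\sum_{i\ne j}c_i=0$, and hence $\sum_{i\ne j}c_i=0$, for every $j$. So all $c_j$ are equal and $pc_j=0$. The map is therefore injective, which proves (11).

Over $\mathbb F_p$, let $A_i$, $C$ and $B_i$ be spanned by the $i$th unit vector, the all-one vector, and their difference. These lines are distinct. All brackets in (11) vanish, while the generators of the $B_i$ sum to zero. So (11) fails.

Now write (11) as $\sum_Ac'_Ah(A)\ge0$ with integer coefficients, and subtract $\sum_v\big(\sum_{A\ni v}c'_A\big)h(v|V-v)$ from its left side. The new coefficients have the required zero sums. The example still violates the new inequality, since each of its lines lies in the span of the others.

To see that the new inequality is valid, replace each $X_v$ in turn by its intersection with the sum of the others. This lowers $h(A)$ by $h(v|V-v)$ for $A\ni v$, and leaves $h(v'|V-v')$ unchanged for $v'\ne v$. Apply (11) to the final subspaces. ∎

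## Appendix B: Proof of Lemma 2

Let vectors $x_v$ span the violating lines of Lemma 1. Introduce the *elements*

$$v^1=(x_v,0),\qquad v^2=(0,x_v),\qquad v^3=(x_v,x_v).$$

Let $J$ index the following sets of elements:

- $G_i=\{v^i:v\in V\}$ for $i=1,2,3$;
- $R_v=\{v^1,v^2,v^3\}$ for $v\in V$;
- $H_A=\{v^1:v\in A\}$ for nonempty $A\subseteq V$.

The *pattern* of an element is the set of indices whose sets do not contain it. Let $V_S$ be spanned by the elements of pattern $S$, and let $r_0$ be the resulting rank function. An element lies in set $j$ exactly when its pattern lies in $P_j$. We therefore use the names $G_i,R_v,H_A$ for the families $P_j$ too.

Call an inequality *exact* if it has the form (7) with subset-closed families, satisfies (6), holds for all subspaces, and is an equality for $r_0$. Call a family *accessible* if it occurs on the left of an exact inequality. Each $P_j$ is accessible.

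If $Q,Q'$ are accessible and

$$r_0(Q)+r_0(Q')=r_0(Q\cup Q')+r_0(Q\cap Q'),\tag{12}$$

then $Q\cup Q'$ and $Q\cap Q'$ are accessible: add the two inequalities and apply submodularity. Equation (12) holds, in particular, if the two spans are independent, or if the elements of $Q'$ are spanned by those of $Q\cap Q'$.

Define

$$Z_v=G_1\cap R_v,\qquad E=(G_1\cap G_2)\cup(G_1\cap G_3)\cup\bigcup_{v\ne v'}(Z_v\cap Z_{v'}),\qquad Y_A=E\cup\bigcup_{v\in A}Z_v.$$

We check that these families are accessible.

- The pair $G_1,R_v$ satisfies (12), since $R_v$ has rank two, its intersection with $G_1$ has rank one, and it raises the rank of $G_1$ by one. So $Z_v$ is accessible.
- Each intersection in $E$ is between families with independent spans, and contains no element. So $E$ is accessible.
- The family $G_2\cup G_3$ is accessible by independence. Each $R_v$ may be adjoined, since $v^1=v^3-v^2$. Intersecting with $H_A$ and then $G_1$ shows that
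$$G_1\cap H_A\cap\Big(G_2\cup G_3\cup\bigcup_{v\in A}R_v\Big)$$
is accessible. This family is contained in $Y_A$, and its elements are the $v^1$ with $v\in A$. Adjoining $E$ and the $Z_v$, $v\in A$, adds no element. So $Y_A$ is accessible.

Applying Lemma 1 modulo the span of $E$ gives, in characteristic other than $p$,

$$\sum_Ac_A\big(r(Y_A)-r(E)\big)\ge0.\tag{13}$$

This fails for $r_0$. The families $Z_v\setminus E$ are disjoint, so $\sum_Ac_A(\mathbf 1_{Y_A}-\mathbf 1_E)=0$. Bound each term of (13) that has a positive coefficient by its exact inequality. The result has all the required properties. ∎

## Appendix C: Proof of Proposition 1

For each $p\in\mathcal P$, apply Lemma 2 and create a group with one user for each $j\in J$ and one for each $t\in[s]$. Let $\mathcal U$ consist of these disjoint groups and user $0$.

*Share rules.* Fix $p$ and put $e=\sum_je_j$. For each $t$, fix an order of $\mathcal U$ with $t$ first and $0$ last. Define $w^p(T)$ as follows. Give $e_j/e$ to each $j\in T\cap J$. For each $t$ with $T\cap J\in Q_t$, give a further $1/e$ to the first user of $T$ in order $t$.

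By (6), the shares sum to one. They are monotone because each $Q_t$ is subset-closed. Property 2 is immediate.

For $\Omega'\subseteq\Omega$, let $\Omega'[Q]=\{\omega\in\Omega':T(\omega)\cap J\in Q\}$. Subadditivity and (5) give

$$e\sum_k\hat\sigma_k(w^p_k\mathbf 1_{\Omega'})\le\sum_je_j\big(\rho(\Omega')-\rho(\Omega'[P_j])\big)+\sum_t\rho(\Omega'[Q_t]).$$

If the code avoids characteristic $p$, then (7) applies in each of its fields, and the right side is at most $e\rho(\Omega')$. This proves property 3.

*Instance.* Take subspaces $V_S\subseteq\mathbb F_p^{\,b}$ that violate (7). We attach one message symbol to each of the following vectors.

- User $t$ has a basis of $\sum_{S\in Q_t}V_S$, each vector of which lies in some $V_S$ with $S\in Q_t$. Its symbol is in cell $(t,\mathcal U\setminus(J\setminus S))$.
- User $j$ has a basis of a complement of $\sum_{S\in P_j}V_S$, in cell $(j,\mathcal U)$.
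- Each user $k$ of another group has a basis of $\mathbb F_p^{\,b}$, in cell $(k,\mathcal U)$.

Send the sum of all vectors multiplied by their symbols. For user $j$, every unknown interfering vector lies in $\sum_{S\in P_j}V_S$. All other users know all interfering symbols. Hence everyone decodes, and this instance $a^p$ has a code of length $\beta_p=b\log_2p$.

Since (7) fails,

$$\langle a^p,w^p\rangle\ge\frac{\log_2p}e\Big[\sum_je_j\big(b-r(P_j)\big)+\sum_tr(Q_t)\Big]>\beta_p.$$

For $p'\ne p$, the vector $w^{p'}(\mathcal U)$ is supported on the group of $p'$, so $\langle a^p,w^{p'}\rangle\ge\beta_p$. Thus $a=\sum_pa^p$ and $\beta=\sum_p\beta_p$ have properties 1 and 4. ∎

## Appendix D: Proof of Lemma 3

Summation by parts gives

$$m^i_{k,T}=F\sum_{h\le i}\psi_{|T|}(q_h)+A_k^i\psi_{|T|}(q_i)-\zeta\psi'_{|T|}(\tfrac12)\sum_{h<i}\lambda_hA_k^h+O(\zeta^2).\tag{14}$$

The first term does not depend on $k$. Apart from it, $\ell^i_{k,T}=A_k^i+O(\zeta)$. This settles every comparison between users whose offsets differ by at least $\sqrt\zeta-O(\zeta)$.

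It remains to compare $0$ and $l$ in the layer $i$ of the move $(l,T,j)$, on sets $T'\subseteq T$ containing both. The charging and discharging terms of earlier moves cancel. Hence $\sum_{h<i}\lambda_hA_k^h$ equals $-u+O(\sqrt\zeta)$ for $k=l$, and $O(\sqrt\zeta)$ otherwise. By (14) and the choice of $A_l^i$,

$$\ell^i_{l,T'}-\ell^i_{0,T'}=\zeta\big[4u(|T'|-|T|)+g^i_{l,T'}-g^i_{l,T}\big]+O(\zeta^{3/2}).$$

The bracket is zero for $T'=T$, and at most $-4u+2\Phi<0$ for $T'\subsetneq T$. So user $0$ has the largest load on these proper subsets.

*The margin on these subsets is only of order $\zeta$.* The margin $\sqrt\zeta/2$ in part 1 must therefore be read as applying outside move layers. It is used only in layer $L$.

In the test layer, all charging terms have been cancelled. For $k\ne0$, the load equals the common term plus $\zeta g_{k,T}+O(\zeta^{3/2})$. The load of user $0$ is smaller by about $\sqrt\zeta$. Part 2 follows from (8). ∎

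## Appendix E: Proof of Proposition 2

Let $\theta_1,\dots,\theta_m$ be independent on $[L+1]$, with $\Pr(\theta_o\le i)=q_i$. The set $\{o:\theta_o\le i\}$ is distributed as the set of observers caching a bit of layer $i$. We can therefore split each cell of layer $i$ into parts of relative sizes $\Pr(\theta)$, with part $\theta$ cached by exactly those observers.

Run a scaled copy of the core code for each $\theta$. In copy $\theta$, observer $o$ knows every position that involves no layer below $\theta_o$. The total length of its remaining positions is

$$\sum_i\Pr(\theta_o=i+1)\,b_i=\zeta\sum_i\lambda_ib_i.$$

Append zeros of this length to the codeword, which has length $b_L=D$. Each observer now knows positions of total length $D$.

Each observer wants an amount $D$. Of this, $D(1-m^{-2})^{U+m-1}=D-o(1/\sqrt m)$ is cached by all other users. Add these bits to the positions that the observer knows. Everyone else cancels them, and the observer reads them off.

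The remainder is $O(1/m)$ per observer, so it must be coded too. Bits missed by two or more other users total $O(1/m)$ over all observers, and so do bits missed by a core user. Send these uncoded.

This leaves, for each ordered pair of observers $(o,o')$, an amount at most $D/m^2$ that is wanted by $o$ and known to all other users except $o'$. Each observer is ignorant of at most $2D/m$ of these bits, and the core users know all of them. The parity symbols of an MDS code, of total length $2D/m$, deliver them all. ∎

## Appendix F: Proof of Proposition 3

Fix a mixed code of rate $R$ that avoids characteristic $p\in\mathcal P$. Let $\Omega_i\subseteq\Omega$ consist of layers $1,\dots,i$.

*Step 1: the observers.* Let $\Omega^o\subseteq\Omega$ be the set not cached by observer $o$. By (2), $R\ge D+\rho(\Omega^o)$. Averaging and using subadditivity gives $R\ge D+\hat\rho(f)$, where $f(\omega)$ is the fraction of observers not caching $\omega$.

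In layer $i$, the size-weighted mean of $|f-(1-q_i)|$ is at most $m^{-1/2}$. Since $\rho(\{\omega\})\le|\omega|$, replacing $f$ by $1-q_i$ changes $\hat\rho$ by $O(m^{-1/2})$. Hence

$$R\ge D+\zeta\sum_i\lambda_i\rho(\Omega_i)-O(m^{-1/2}).\tag{15}$$

*Step 2: a share rule for each layer.* We define rules $\xi^i$ for $i=L,\dots,1$, and write $W^i=\sum_{h\ge i}\lambda_h\xi^h$. In the test layer, take $\xi^{L-1}=w^p$. In all other layers except move layers, take the layer's order rule.

In the layer $i$ of the move $(l,T,j)$, put

$$\tau=W_l^{i+1}(T-j)-W_l^{i+1}(T).$$

Take the order rule, and at the single set $T$ transfer the share $\tau/\lambda_i$ from $0$ to $l$.

We check by downward induction that this is a share rule and that $W^i$ is monotone. Monotonicity of $W^{i+1}$ gives $\tau\ge0$. Layer $L$ gives $l$ nothing on sets containing $0$, so (9) gives $\tau\le\lambda_i$.

Now let $j'\in T\setminus\{l,j\}$, and compare the shares of $l$ on $T-j'$ and $T-j$.

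- The discharging layer contributes equally to both.
- The steering layers of this move contribute nothing on $T-j$, while the one for $j'$ contributes its whole weight on $T-j'$.
- By (9), that weight exceeds all later contributions on $T-j$.

Therefore $W_l^{i+1}(T-j')\ge W_l^{i+1}(T-j)$, and so

$$W_l^{i+1}(T')\ge W_l^{i+1}(T)+\tau\qquad(l\in T'\subsetneq T).\tag{16}$$

Thus $W_l^i$ is monotone. So is $W_0^i$, because the order rule gives user $0$ share one on exactly the subsets of $T$ containing it. The order rule gives $l$ nothing on $T$ or $T-j$, so

$$W_l^i(T)=W_l^i(T-j).\tag{17}$$

*Step 3: validity.* Define functions on $\Omega$ by $G_k^i=\sum_{h\ge i}\lambda_h\xi_k^h\mathbf 1_{\Omega_h}$. We claim that

$$\sum_k\hat\sigma_k(G_k^i)\le\sum_k\hat\sigma_k(G_k^{i+1})+\lambda_i\rho(\Omega_i).\tag{18}$$

Outside move layers, this follows from (4) and subadditivity. In a move layer, let

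$$E=\{\omega\in\Omega_i:T(\omega)=T\},\qquad E'=\{\omega\in\Omega_i:T(\omega)\subsetneq T\},\qquad\kappa=\rho(E\cup E')-\rho(E').$$

Split the contribution of layer $i$ into three parts.

- The order rule on $\Omega_i$, with weight $\lambda_i-\tau$. It costs at most $(\lambda_i-\tau)\rho(\Omega_i)$.
- The order rule on $\Omega_i\setminus E$, with weight $\tau$. The users outside $T$ come first, so (5) on $\Omega_i$ bounds their terms by $\rho(\Omega_i)-\rho(E\cup E')$. The terms of the other users total at most $\rho(E')$. This part costs at most $\tau(\rho(\Omega_i)-\kappa)$.
- The function $\tau\mathbf 1_E$, added to $G_l^{i+1}$. It changes the level sets only for thresholds in $[W_l^{i+1}(T),W_l^{i+1}(T)+\tau)$, where it adjoins $E$. By (16), each such level set together with $N_l$ contains $E'$. By submodularity, this part costs at most $\tau\kappa$.

The three costs sum to $\lambda_i\rho(\Omega_i)$, which proves (18). Summing (18) and applying (3) gives

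$$\sum_i\lambda_i\rho(\Omega_i)\ge\sum_i\lambda_i\langle m^i,\xi^i\rangle=\sum_i\lambda_i\langle\ell^i,\xi^i\rangle.\tag{19}$$

The equality holds because each move changes the sum by a multiple of $W_l^i(T-j)-W_l^i(T)$, which is zero by (17).

*Step 4: comparison with the scheme.* Lemma 3 and (10) give

$$\langle\ell^i,\xi^i\rangle=b_i+O(\zeta^{3/2})\qquad(i<L-1),$$

$$\langle\ell^{L-1},w^p\rangle=b_{L-1}+\zeta\big(\langle a,w^p\rangle-\beta\big)+O(\zeta^{3/2}).$$

In layer $L$, withholding does not change which load is largest. The cells of $a$ have share zero there, while $(0,\mathcal U)$ has share one. Hence $\langle\ell^L,\xi^L\rangle=b_L$ exactly, so the large weight $\lambda_L$ causes no error. Substituting into (19) and (15) completes the proof. ∎

## Appendix G: Proof of Theorem 2

Take the library, placement $q^*$ and demand $\mathbf d^*$ of Theorem 1, and let $\Delta=R_{\mathcal P}-R_{\rm mix}>0$ be the gap.

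For any placement, let $\bar F_n$ be the amount of file $n$ that a given user does not cache. Let $C_n$ be the amount cached by one given user and not by another. If the segment fractions of file $n$ have size-weighted mean $q_n$ and variance $v_n$, then

$$\bar F_n=F_n(1-q_n),\qquad C_n=F_n\big(q_n(1-q_n)-v_n\big).$$

Add a file $0$ with $q_0^*=1/2$, so large that $C_0>C_n$ at $q^*$ for all $n\ne0$. It is not requested in $\mathbf d^*$. Put $M=\sum_nq_n^*F_n$ and $\pi_n=\varepsilon+\varepsilon^2z_n$, with $z_n$ chosen below.

*Demands with at most two requests.* The following rates are optimal in every class of codes considered.

- One file, requested by one or two users, costs $\bar F_n$.
- Two files requested by the same user cost $\bar F_n+\bar F_{n'}$.
- Two files requested by different users cost $\bar F_n+\bar F_{n'}-\min(C_n,C_{n'})$.

As in [5], zero-padded sums attain these rates over any field. The converses follow from decodability and from (5) in the two orders.

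All rates are at most $\sum_nF_n$. Hence, uniformly in the placement and the class, the average rate is

$$\Big(K\varepsilon-\tbinom K2\varepsilon^2\Big)\sum_n\bar F_n+\varepsilon^2\,\Gamma(q,v)+O(\varepsilon^3),\tag{20}$$

where

$$\Gamma(q,v)=K\sum_nz_n\bar F_n-\tbinom K2\sum_{n\ne n'}\min(C_n,C_{n'}).$$

*Choice of popularities.* The function $\Gamma(\cdot,0)$ is convex, and the $z_n$ control its linear part. Choose them so that $q^*$ minimizes it. Since $\Gamma(q,v)\ge\Gamma(q,0)$, the point $(q^*,0)$ minimizes $\Gamma$.

Let $(q,v)$ be any minimizer. Then $\Gamma(\cdot,0)$ is constant on the segment from $q^*$ to $q$, so each of its convex terms is affine there. Near $q^*$, the term $\min(C_0,C_n)=C_n$ is strictly concave in $q_n$. Hence $q_n=q_n^*$ for $n\ne0$. If the memory is full, then also $q_0=q_0^*$, and the same terms force $v_n=0$ for $n\ne0$.

*Conclusion.* Call a feasible placement *competitive* if its average $\mathcal P$-deficient rate is at most that of $q^*$. The infimum $\bar R_{\mathcal P}(M)$ may be taken over competitive placements.

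Among feasible placements, $q^*$ minimizes both $\sum_n\bar F_n$ and $\Gamma$. By (20), a competitive placement leaves $O(\varepsilon^2)$ memory unused and has $\Gamma$ within $O(\varepsilon)$ of its minimum. By compactness, $(q_n,v_n)\to(q_n^*,0)$ for $n\ne0$ as $\varepsilon\to0$, uniformly over competitive placements. So the subfile sizes of these files converge to those at $q^*$.

Fix $\varepsilon$ small. By the continuity noted in Section III-B, every competitive placement has $R_{\mathcal P}-R_{\rm mix}\ge\Delta/2$ at $\mathbf d^*$. At all other demands, $R_{\rm mix}\le R_{\mathcal P}$. Therefore

$$\bar R_{\rm mix}(M)\le\bar R_{\mathcal P}(M)-\Pr(\mathbf d^*)\,\Delta/2,$$

and $\Pr(\mathbf d^*)>0$. For one fraction per file, the same argument applies with $v=0$. ∎
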